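\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Resource Allocation in Green Cellular Networks Without an Energy Forecast: Asymptotic Limits and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mlika, Driouch and Ajib maximize the number of users that energy harvesting base stations serve by their deadlines, given a perfect forecast of the harvest. This paper asks how much that forecast is worth. The requests are known, the batteries are unbounded and preemption is allowed, but an arbitrary harvest is revealed only slot by slot. With $B$ stations, $C$ channels and $T$ slots, we study the fraction of the perfect-forecast optimum that can be guaranteed for all $B$, up to an additive loss sublinear in $T$. For a single channel, or for channels of equal quality, the best fraction is exactly $1-1/e$. For two unequal channels and a common deadline, it is exactly $\frac{9}{10}(1-e^{-10/9})=0.6037\ldots$. For arbitrary channels and deadlines, it lies between $0.502$ and $0.604$. A randomized polynomial-time algorithm comes within any fixed $\eps>0$ of each lower bound, with additive loss $O(BC\log T)$. For one channel and arbitrary deadlines, a loss of this order is necessary for any positive fraction.
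\end{abstract}

\begin{IEEEkeywords}
User association, scheduling, channel allocation, energy harvesting, online algorithms, competitive ratio.
\end{IEEEkeywords}

\section{Introduction}
A dense network of energy harvesting base stations (EBSs) must decide which station serves each user, on which channel, and when. These decisions compete for a supply of energy that the operator does not control. In~\cite{MDA} they are combined into the problem of resource allocation with energy and deadline constraints (\textit{RAED}). A user counts only if one EBS delivers its whole request, on one channel, by its deadline. All algorithms in~\cite{MDA} know the harvest of the entire frame in advance.

Requests can be collected from the users when the frame starts, but the harvest can only be predicted. We therefore remove the energy forecast, keep the other inputs, and ask how many users are lost. We call this problem \emph{forecast-free RAED} (\textit{FF-RAED}). Three things can now go wrong. An EBS may begin a request that it cannot finish. It may take a user that another EBS would soon have had the energy to serve. It may also save its battery for a good channel and leave a poor one idle, just before more energy arrives. We show that the first effect can be confined to an additive term, and that the other two combine through an explicit formula.

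\subsection{Related Work}
The closest work is~\cite{MDA}. With a perfect forecast, it gives an optimal algorithm for one EBS and one channel, a $\frac12$-approximation for several EBSs and one channel, and heuristics for several channels. It leaves as future work the version in which all inputs are unknown, which we do not treat.\footnote{We recall a later paper by the same authors on competitive and learning algorithms for deadline scheduling with harvested energy, but were unable to consult it.} The offline single-channel problem is a separable assignment problem, so~\cite{FGMS} gives a $(1-1/e-\eps)$-approximation for it. Competitive analyses of energy harvesting transmitters, such as~\cite{DV}, address power control rather than the association of indivisible requests.

If partial service earned proportional credit and several EBSs could share a user, the single-channel problem would resemble AdWords~\cite{MSVV}, which generalizes online matching~\cite{KVV}. The ratio $1-1/e$ is optimal for matching and for AdWords with small bids. Those guarantees do not transfer to \textit{FF-RAED}, where partial service is worthless. Indeed, Lemma~\ref{lem:add} shows that no positive constant ratio is possible without an additive loss.

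Our algorithm perturbs the users' values as in~\cite{AGKM}, and our analysis splits each gain between a user and a station as in~\cite{DJK}. Such perturbations are delicate when a user's worth depends on who serves it. In AdWords, the standard perturbation achieves at most $0.624$~\cite{LTXZZ}, and with general bids no algorithm achieves $1-1/e$~\cite{PZ}. We avoid comparing runs with different perturbations by taking a union bound over all possible final prices. A union bound over prices was used for random-order AdWords in~\cite{DH}.

The function $r(1-e^{-1/r})$ that governs our results appears in~\cite{AENSTT} for online matching with an integer surplus factor $r$. Here $r\le1$, and it measures how well a station manages its battery. One of our battery rules is a deterministic version of RMix~\cite{CCFJST}, which needs only the order in which items expire~\cite{BCD}. Our upper bounds on the ratio embed the triangular instance of~\cite{KVV}.

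We know of no earlier guarantee for \textit{FF-RAED}. For several unequal channels sharing a battery,~\cite{MDA} gives no guarantee even with a forecast.

\subsection{Contributions}
Let $\Phi(r)=r(1-e^{-1/r})$. All ratios below are asymptotic in the sense of Definition~\ref{def:ratio}: they allow an additive loss and must hold for every number of EBSs.
\begin{itemize}
\item We reduce \textit{FF-RAED} to a battery management problem at a single EBS. A rule with efficiency $r$ for that problem gives the ratio $\Phi(r)-\eps$ for the network.
\item For one channel, or channels of equal quality, the optimal ratio is $\Phi(1)=1-1/e$.
\item For two channels and a common deadline, the optimal ratio is $\Phi(9/10)=0.6037\ldots$. A second, unequal channel thus makes the forecast strictly more valuable.
\item For arbitrary channels and deadlines, the optimal ratio is at least $\Phi(1-1/e)=0.5021\ldots$. We do not determine it exactly.
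\item For fixed $\eps$, the additive loss is $O(BC\log T)$. This order is optimal for $C=1$ and arbitrary deadlines. With loss $O(BC\log^2T)$, one random draw works for all harvests at once, so deterministic algorithms with the same ratios exist.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} gives the model. Section~\ref{sec:limits} defines the problem and proves the impossibility results. Section~\ref{sec:single} develops the algorithm and settles the single-channel case. Section~\ref{sec:multi} treats multiple channels, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
There are $U$ users, $B$ EBSs, $C$ channels and slots $1,\dots,T$, with $T\ge2$. User $u$ has a deadline $d_u\le T$. It needs $\nu_{u,b}^c$ slots if it is served by EBS $b$ on channel $c$. As in the hardness proofs of~\cite{MDA}, these are arbitrary positive integers. The pair $(b,c)$ \emph{reaches} $u$ if $\nu_{u,b}^c\le T$. The channels are \emph{flat} if $\nu_{u,b}^c$ does not depend on $c$. This holds when $C=1$, and also when the gains depend only on distance. A \emph{common deadline} means that $d_u=T$ for all $u$.

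At the start of slot $t$, EBS $b$ harvests $A_{b,t}$ units of energy into a battery of unbounded capacity. We write $E_b(t)=\sum_{s\le t}A_{b,s}$. Only the integer part of $E_b(t)$ matters, so we take all harvests to be integers.

A triple $(b,c,t)$ is a \emph{resource block} (RB), and using it costs EBS $b$ one unit. A set of RBs of $b$ is \emph{energy-feasible} if, for every $t$, at most $E_b(t)$ of them lie in slots $1,\dots,t$. A schedule gives each RB to at most one user and uses an energy-feasible set at each EBS. All RBs of a user must belong to one pair $(b,c)$, but they need not be consecutive. The user is \emph{served} if it receives $\nu_{u,b}^c$ of them by slot $d_u$. An unfinished request consumes energy and earns nothing.

\section{Problem Formulation and Impossibility Analysis}\label{sec:limits}
\subsection{Problem Formulation}
In \textit{FF-RAED}, a central scheduler knows all $d_u$ and $\nu_{u,b}^c$ from the start. It assigns the RBs of slot $t$ knowing only the harvests of slots $1,\dots,t$. Let $\ALG$ be the number of users it serves, and let $\OPT$ be the maximum number that can be served with a perfect forecast. Expectations are over the scheduler's random choices, for a harvest fixed in advance.

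\begin{definition}[Asymptotic ratio]\label{def:ratio}
An online algorithm has \emph{ratio} $\rho$ with \emph{additive loss} $a=a(B,C,T)$ on a class of instances if $\Ex[\ALG]\ge\rho\,\OPT-a$ on each of them. The \emph{optimal asymptotic ratio} of the class is the supremum of the ratios attainable with a loss that is $o(T)$ for every fixed $B$ and $C$.
\end{definition}

Some restriction on $a$ is needed because $\OPT\le BCT$. Table~\ref{tab} lists our results.

\begin{table}[ht]
\centering
\caption{Optimal asymptotic ratio of \textit{FF-RAED} with arbitrarily many EBSs}\label{tab}
\begin{tabular}{llll}
\toprule
Channels & One, or flat & Two & Arbitrary\\
Deadlines & Arbitrary & Common & Arbitrary\\
\midrule
Booking rule & \texttt{NOW} & \texttt{SPLIT} & \texttt{CYCLE}\\
Efficiency $r$ & $1$ & $9/10$ & $1-1/e$\\
Lower bound $\Phi(r)$ & $0.6321\ldots$ & $0.6037\ldots$ & $0.5021\ldots$\\
Upper bound & $0.6321\ldots$ & $0.6037\ldots$ & $0.6037\ldots$\\
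\bottomrule
\end{tabular}
\end{table}

\subsection{Impossibility Analysis}
The next two lemmas hold for randomized algorithms with unlimited computing power. The first explains why Definition~\ref{def:ratio} has an additive term.

\begin{lemma}\label{lem:add}
Fix $\rho>0$. For $C=1$ and arbitrary deadlines, every online algorithm with ratio $\rho$ has additive loss $\Omega(B\log T)$ as $T\to\infty$.
\end{lemma}
\begin{IEEEproof}
Let $n=\lceil2/\rho\rceil$ and $F=2n+1$, and first consider one EBS. The frame contains $R=\lfloor\log_{4n+2}(T+1)\rfloor$ rounds. Round $i$ consists of $4n+1$ segments of $m=(4n+2)^{i-1}$ slots, so exactly $m-1$ slots precede it. Its first $F$ segments form the \emph{opening}, and the others form $n$ periods of two segments each. The round has $n$ users. User $j$ needs $(F+j)m$ slots, and its deadline is the end of period $j$.

A \emph{sunny} segment brings one unit in every slot, and other slots bring nothing. The opening is sunny. Draw $k$ uniformly from $\{1,\dots,n\}$, independently for each round. Period $j\le k$ has $1-\mathbf 1[j=1]+\mathbf 1[j=k]$ sunny segments, and later periods have none. The first $j$ periods then contain $j-1$ sunny segments if $j<k$, and $k$ otherwise.

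Spending each unit of the round on user $k$ as it arrives serves that user. Hence $\OPT\ge R$. No user $j\ne k$ can be served, since at most $(m-1)+(F+j-1)m$ units arrive by its deadline.

To be served, user $j$ must receive at least $(F+j)m-2jm\ge(n+1)m$ slots by the end of the opening. Fewer than $2(n+1)m$ units have arrived by then, so at most one user of the round qualifies. The identity of this user is independent of $k$. An online algorithm therefore serves at most $R/n$ users on average.

Now take $B$ independent copies, each EBS reaching only its own users. The additive loss is at least $(\rho-1/n)BR\ge\rho BR/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:upper}
Even with a common deadline, the optimal asymptotic ratio is at most $\Phi(1)$ for $C=1$, and at most $\Phi(9/10)$ for $C=2$.
\end{lemma}
\begin{IEEEproof}
Fix integers $n,M\ge2$ and $N\ge1$. For $1\le i\le n$, put $m_i=M^{n-i}$ and $H_i=2Nm_i$. Let $T=H_1$, $t_i=T-H_i+1$ and $t_{n+1}=T+1$. The users form $n$ groups of $g$ users, where $g$ is chosen below.

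For each $i$ and each set $S$ of $n-i+1$ groups, there is a \emph{team} $(i,S)$ of EBSs that reaches exactly the groups in $S$. Draw a uniformly random ordering $j_1,\dots,j_n$ of the groups and let $S_i=\{j_i,\dots,j_n\}$. Only the teams $(i,S_i)$ harvest energy. An RB given to a user that it reaches performs \emph{work} $1/\nu_{u,b}^c$, so every served user receives work at least $1$.

\emph{One channel.} Let $g=2N$ and $r=1$. A team is one EBS with $\nu=m_i$. It harvests $H_i$ units at slot $t_i$. It can serve $g$ users, and its work is at most $rg$.

\emph{Two channels.} Let $g=5N$ and $r=9/10$. A team consists of two EBSs, each with $\nu=m_i$ on channel 1 and $\nu=2m_i$ on channel 2. Both harvest $H_i$ units at slot $t_i$. One of them, chosen by a fair coin, harvests another $H_i$ units at slot $t_i+H_i/2$. With a forecast, the lucky EBS runs both channels and serves $3N$ users, while the other runs channel 1 and serves $2N$.

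Without a forecast, suppose that one of these EBSs uses $x$ RBs of channel 2 before slot $t_i+H_i/2$. The number $x$ is independent of the coin. The work of this EBS is at most
\[
\frac{H_i}{m_i}+\frac{x+H_i/2}{2m_i}\ \text{ if it is lucky,}\qquad
\frac{H_i-x}{m_i}+\frac{x}{2m_i}\ \text{ otherwise.}
\]
The average of these bounds is $9N/4$. The team's expected work is therefore at most $9N/2=rg$.

In both cases $\OPT=ng$, since team $(i,S_i)$ can serve group $j_i$. From slot $t_{s+1}$ on, team $(s,S_s)$ has time for at most $2g/M$ work. Given the history before $t_{s+1}$, each $j_i$ with $i\ge s$ is uniform on $S_s$. Hence the team's earlier work on $j_i$ has expectation at most $rg/(n-s+1)$. Teams with $s>i$ do not reach $j_i$. Since each group has $g$ users, the average number served is at most
\[
g\sum_{i=1}^n\min\Big\{1,\sum_{s\le i}\frac{r}{n-s+1}\Big\}+\frac{2ng}{M}
\le ng\Big(\int_0^1\min\{1,r\ln(1/y)\}\,dy+\frac1n+\frac2M\Big).
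\]
The integral equals $\int_0^1e^{-z/r}dz=\Phi(r)$. For fixed $n$ and $M$, the number $B$ is fixed and $\OPT$ is proportional to $T$. Letting $N\to\infty$ removes the additive loss, and letting $n,M\to\infty$ finishes the proof.
\end{IEEEproof}

\section{\textit{FF-RAED} in the Case of a Single Channel}\label{sec:single}
We describe and analyze the algorithm \texttt{ALG-FF} for any $C$, because Section~\ref{sec:multi} changes only one subroutine. We then specialize it to one channel.

\subsection{Description of \texttt{ALG-FF}}
The parameters are $r\in(0,1]$ and an integer $K\ge2$. Put
\[
\eps=1/K,\qquad L=1+\lceil K\ln(KT)\rceil,\qquad \Lambda=\{e^{-\ell\eps}:0\le\ell<L\}.
\]
Each user draws an independent \emph{value} $v_u=1-e^{-Y_u/r}$, with $Y_u$ uniform on $[0,1]$. If $(b,c)$ reaches $u$, the \emph{density} $\delta_{u,b}^c$ is the largest element of $\Lambda\cup\{0\}$ not exceeding $v_u/\nu_{u,b}^c$. Otherwise it is $0$. Since $\min\Lambda\le\eps/T$,
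\begin{equation}\label{eq:round}
\delta_{u,b}^c\nu_{u,b}^c\le v_u\le e^{\eps}\delta_{u,b}^c\nu_{u,b}^c+\eps
\quad\text{whenever $(b,c)$ reaches $u$.}
\end{equation}

A \emph{class} is a triple $(b,c,\lambda)$ with $\lambda\in\Lambda$. Its members are the users with $\delta_{u,b}^c=\lambda$. A user is \emph{free} until a class claims it, and claims are permanent. Each class has at most one \emph{open} user, that is, one that it has claimed but not yet given enough RBs.

\begin{definition}[Heads, weights and bookings]
The \emph{head} of a class is its open user if it has one. Otherwise it is a free member with the latest deadline, if there is any. The current \emph{weight} of RB $(b,c,t)$ is the largest $\lambda$ such that class $(b,c,\lambda)$ has a head with deadline at least $t$. It is $0$ if there is no such $\lambda$.

To \emph{book} an unbooked RB of the present or a future slot, the EBS sets aside one unit that it has already harvested. If the weight is $\lambda>0$, the RB goes to the head $u$ of $(b,c,\lambda)$, and the class claims $u$ if $u$ is free. The user stays open until it holds $\nu_{u,b}^c$ RBs. If the weight is $0$, the RB and the unit are wasted.
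\end{definition}

A \emph{booking rule} decides which RBs an EBS books. Algorithm~\ref{alg} gives the whole procedure. Its schedule is energy-feasible because every booking is paid for in advance. With each of our three rules it runs in time polynomial in $U,B,C,T$ and $K$, since an EBS makes at most $CT$ bookings.

\begin{algorithm}[ht]
\caption{\texttt{ALG-FF}}\label{alg}
\begin{algorithmic}[1]
\State Draw the values and compute the densities
\For{$t\gets1$ \textbf{to} $T$}
\For{$b\gets1$ \textbf{to} $B$}
\State Observe $A_{b,t}$ and apply the booking rule, updating heads after each booking
\EndFor
\State Transmit on the booked RBs of slot $t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \texttt{ALG-FF}}
Let $Q$ be the set of users claimed during a run. After the run, define the \emph{price} of RB $(b,c,t)$ by
\[
p_{b,t}^c=\max\{\delta_{u,b}^c:u\notin Q,\ d_u\ge t\},
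\]
where the maximum of the empty set is $0$. Prices are nonincreasing in $t$. Let $W_b$ be the total weight of the RBs booked by $b$, each measured when it is booked. Let $P_b$ be the largest total price of an energy-feasible set of RBs of $b$.

\begin{lemma}\label{lem:basic}
For every booking rule:
\begin{enumerate}
\item[(a)] the weight of an RB never increases, and is never below its price;
\item[(b)] $\sum_bW_b\le\sum_{u\in Q}v_u$;
\item[(c)] $\ALG\ge|Q|-BCL$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A class claims a free member with the latest deadline, and the set of free users only shrinks. So the head's deadline is always at least that of every free member, and it never increases. A class without a head never regains one. Users outside $Q$ are always free, which proves (a). A user claimed by $(b,c,\lambda)$ receives at most $\nu_{u,b}^c$ RBs, each of weight $\lambda$, so \eqref{eq:round} gives (b). A claimed user that is no longer open is served, and there are $BCL$ classes, which gives (c).
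\end{IEEEproof}

\begin{definition}[Efficiency]
A booking rule is \emph{$(r,\kappa)$-efficient} if $W_b\ge rP_b-\kappa$ for every EBS $b$, every harvest and every choice of values.
\end{definition}

\begin{theorem}\label{thm:red}
Run \texttt{ALG-FF} with parameter $r$ and an $(r,\kappa)$-efficient rule.
\begin{enumerate}
\item[(i)] For every harvest,
\[
\Ex[\ALG]\ge(\Phi(r)-3\eps)\OPT-B\kappa-4BCKL\ln K.
\]
\item[(ii)] For every $z>0$, with probability at least $1-e^{-z}$ the values are such that, for all harvests simultaneously,
\[
\ALG\ge(\Phi(r)-2\eps)\OPT-B\kappa-BCL-K\big(BCL\ln(T+1)+z\big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: fixed thresholds.} For $\pi\in[0,\infty]^U$, let
\[
X(\pi)=\sum_u(1-v_u)\mathbf 1[v_u>\pi_u],\qquad
\mu(\pi)=\sum_u(\Phi(r)-r\pi_u)^+ .
\]
The value $v_u$ has probability density $r/(1-v)$ on $[0,1-e^{-1/r}]$. Hence $\Ex X(\pi)=\mu(\pi)$ for every fixed $\pi$. Any random variable $\xi\in[0,1]$ satisfies
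\[
\Ex e^{-\eps\xi}\le1-(1-e^{-\eps})\Ex\xi\le e^{-\eps(1-\eps)\Ex\xi}.
\]
Let $\mathcal F$ be a finite family of vectors that does not depend on the values, and put $\Delta=\max_{\pi\in\mathcal F}[(1-\eps)\mu(\pi)-X(\pi)]$. By independence, $\Ex e^{\eps\Delta}\le|\mathcal F|$. The inequalities of Jensen and Markov give
\begin{equation}\label{eq:conc}
\Ex\Delta\le K\ln|\mathcal F|,\qquad \Pr[\Delta>K(\ln|\mathcal F|+z)]\le e^{-z}.
\end{equation}

\emph{Step 2: thresholds produced by a run.} Whenever $(b,c)$ reaches $u$, define
\[
\theta_{u,b}^c=e^\eps\nu_{u,b}^c\,p_{b,d_u}^c+\eps .
\]
If $u\notin Q$, then $\delta_{u,b}^c\le p_{b,d_u}^c$, and \eqref{eq:round} gives $v_u\le\theta_{u,b}^c$. Thus $v_u>\theta_{u,b}^c$ implies $u\in Q$.

Fix an optimal schedule for the harvest. Let $O$ be its set of served users, and let $(b_u,c_u)$ be the pair that serves $u\in O$. Each RB that $u$ receives by its deadline has price at least $p_{b_u,d_u}^{c_u}$. Therefore
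\begin{equation}\label{eq:optprice}
\sum_{u\in O}\nu_{u,b_u}^{c_u}\,p_{b_u,d_u}^{c_u}\le\sum_bP_b .
\end{equation}
Call $\pi$ \emph{valid} for the run if $v_u>\pi_u$ implies $u\in Q$, and $\pi_u\le\theta_{u,b_u}^{c_u}$ for all $u\in O$. For a valid $\pi$, inequality \eqref{eq:optprice} and $(1-\eps)e^\eps\le1$ yield
\[
(1-\eps)\mu(\pi)\ge(\Phi(r)-2\eps)\OPT-r\sum_bP_b .
\]
Lemma~\ref{lem:basic}(b) and efficiency yield
\[
|Q|=\sum_{u\in Q}v_u+\sum_{u\in Q}(1-v_u)\ge r\sum_bP_b-B\kappa+X(\pi).
\]
If $\mathcal F$ contains a valid vector, the terms $P_b$ cancel, and Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{eq:master}
\ALG\ge(\Phi(r)-2\eps)\OPT-B\kappa-BCL-\Delta .
\end{equation}

\emph{Step 3: counting.} For (i), the harvest and the optimal schedule do not depend on the values. The vector with $\pi_u=\theta_{u,b_u}^{c_u}$ on $O$ and $\pi_u=\infty$ elsewhere is valid. Let $\mathcal F$ contain all vectors of this form, over all prices in $\Lambda\cup\{0\}$ that are nonincreasing in $t$.

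Suppose that $(b,c)$ serves $n$ users of $O$. In deadline order, their prices form a nonincreasing sequence over $L+1$ symbols. There are at most $\binom{n+L}{L}\le(1+\eps^2)^{n+L}\eps^{-2L}$ such sequences. Consequently
\[
K\ln|\mathcal F|\le\eps\,\OPT+BCL(\eps+2K\ln K).
\]
Now (i) follows from \eqref{eq:conc}, \eqref{eq:master} and $1+\eps\le2K\ln K$.

For (ii), let $\pi_u$ be the minimum of $\theta_{u,b}^c$ over all pairs that reach $u$, or $\infty$ if there is none. This vector is valid for any harvest, and it is determined by the prices. The prices are in turn determined by recording, for each class $(b,c,\lambda)$, the number of slots $t$ with $p_{b,t}^c\ge\lambda$. One family of size at most $(T+1)^{BCL}$ therefore serves all harvests and all values. Again \eqref{eq:conc} and \eqref{eq:master} give the claim.
\end{IEEEproof}

\begin{remark}
All our rules have $\kappa=O(KL)$. For fixed $K$, the additive loss is then $O(BC\log T)$ in (i), and $O(BC\log^2T)$ in (ii) with $z=1$. Fixing good values for each list of requests turns (ii) into a deterministic online algorithm. We do not claim that such values can be found deterministically in polynomial time.
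\end{remark}

\subsection{One Channel or Flat Channels}
The rule \texttt{NOW} books as many RBs of the present slot as the battery allows.

\begin{theorem}\label{thm:flat}
For flat channels, \texttt{NOW} is $(1,0)$-efficient. Hence the optimal asymptotic ratio is $1-1/e$, both for single-channel instances and for the class of all flat instances.
\end{theorem}
\begin{IEEEproof}
Fix $b$. All its RBs in slot $t$ have the same price $p_t$. Put $p_{T+1}=0$. The number $N(t)$ of RBs booked in slots $1,\dots,t$ satisfies $N(t)=\min\{N(t-1)+C,E_b(t)\}$. By induction, no energy-feasible set has more than $N(t)$ RBs in these slots. Since $p_t$ is nonincreasing, Lemma~\ref{lem:basic}(a) and summation by parts give
\[
W_b\ge\sum_t(p_t-p_{t+1})N(t)\ge P_b .
\]
Theorem~\ref{thm:red} and Lemma~\ref{lem:upper} now give the ratio.
\end{IEEEproof}

\section{\textit{FF-RAED} in the Case of Multiple Channels}\label{sec:multi}
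With unequal channels, an EBS must choose between a poor RB now and a good RB later. Throughout this section we fix one EBS and drop the index $b$. Both rules process the harvested units one at a time, on arrival.

\subsection{Arbitrary Channels and Deadlines}
Call an RB \emph{available} if it is unbooked and not in the past. When a unit arrives, the rule \texttt{CYCLE} finds the largest weight $h$ of an available RB. If $h=0$, or no RB is available, it discards the unit. Otherwise let $k\in\{0,\dots,K-1\}$ be the number of its previous bookings modulo $K$. The rule books an earliest available RB of weight at least $he^{-k\eps}$. These thresholds run through a discrete version of the distribution used by RMix~\cite{CCFJST}.

\begin{theorem}\label{thm:general}
\texttt{CYCLE} is $(1-1/e,\,2KL)$-efficient. Hence, for arbitrary channels and deadlines, the optimal asymptotic ratio lies between $\Phi(1-1/e)>0.502$ and $\Phi(9/10)<0.604$.
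\end{theorem}
\begin{IEEEproof}
Put $r=1-1/e$. Let booking $i$ be made in slot $s_i$, with maximum weight $h_i$ and threshold $\vartheta_i$. Let the booked RB have slot $t_i$ and weight $w_i\ge\vartheta_i$. Define $\alpha(t)$ as the largest price of a never-booked RB in slots $t,\dots,T$, or $0$ if there is none. Write $\alpha_i=\alpha(s_i)$.

Both $h_i$ and $\alpha_i$ are nonincreasing in $i$. By Lemma~\ref{lem:basic}(a), $\alpha_i\le h_i$, and $\alpha(s)=0$ whenever a unit is discarded in slot $s$.

An RB of slot $t$ and price $p$ satisfies $p\le\alpha(t)+(p-\alpha(t))^+$, and the second term vanishes if the RB is never booked. The RBs of an energy-feasible set can be matched to distinct units that arrive no later than them. Since $\alpha$ is nonincreasing,
\[
P\le\sum_i\gamma_i,\qquad\text{where }\gamma_i=\alpha_i+(w_i-\alpha(t_i))^+ .
\]
If $\vartheta_i\le\alpha_i$, the never-booked RB that attains $\alpha_i$ was a candidate for booking $i$. It is therefore no earlier than $t_i$. So $\alpha(t_i)=\alpha_i$ and $\gamma_i=\max\{\alpha_i,w_i\}$. If $\vartheta_i>\alpha_i$, we use $\gamma_i\le\alpha_i+w_i$. In both cases the resulting lower bound on $w_i-r\gamma_i$ increases with $w_i$, so
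\begin{equation}\label{eq:step}
w_i-r\gamma_i\ge\vartheta_i-r\alpha_i-r\vartheta_i\mathbf 1[\vartheta_i>\alpha_i].
\end{equation}

Group the bookings into cycles of $K$. Consider a complete cycle in which $h_i=h$ and $\alpha_i=\alpha$ are constant. Let $j$ be the number of its thresholds that exceed $\alpha$. Since $h\in\Lambda$, $\alpha\in\Lambda\cup\{0\}$ and $\alpha\le h$, we have $\alpha\le he^{-j\eps}$. With $\Gamma=1/(1-e^{-\eps})\ge K$, the right sides of \eqref{eq:step} sum over the cycle to
\[
rh\Gamma-rK\alpha-rh\Gamma(1-e^{-j\eps})=r(\Gamma he^{-j\eps}-K\alpha)\ge0 .
\]
The sequence $h_i$ changes at most $L-1$ times, the sequence $\alpha_i$ changes at most $L$ times, and at most one cycle is incomplete. So at most $2L$ cycles remain. Each of their terms is at least $-1$, which gives $W\ge rP-2KL$. The bounds on the ratio follow from Theorem~\ref{thm:red} and Lemma~\ref{lem:upper}.
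\end{IEEEproof}

\subsection{Two Channels and a Common Deadline}
With a common deadline, all RBs of channel $c$ have the same current weight $w_c$ and the same price $p_c$. By Lemma~\ref{lem:basic}(a), $w_c$ is nonincreasing and $p_c\le w_c\le1$. Let $p_{\max}$ and $p_{\min}$ be the larger and the smaller price.

\subsubsection{Description of \texttt{SPLIT}}
The rule chooses a channel for each unit and books the earliest available RB of that channel. The \emph{backlog} of a channel is its number of booked RBs that are not in the past. A channel with no available RB is \emph{full}, and it stays full.

For $k=1,2$, let $M_k$ be the largest size of an energy-feasible set on $k$ channels. Clearly
\begin{equation}\label{eq:cut}
M_k\le E(t)+k(T-t)\qquad(0\le t\le T).
\end{equation}
The first $M_1$ units are \emph{early}, and the others are \emph{late}. The rule recognizes early units online by offering every unit to one imaginary channel, which books its earliest available RB until it is full. As in the proof of Theorem~\ref{thm:flat}, this channel accepts exactly $M_1$ units.

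\begin{itemize}
\item For early unit $i$, let $w_{\max}$ and $w_{\min}$ be the current weights, and put
\[
f_i=\min\Big\{\frac12,\ \frac{w_{\max}}{10(w_{\max}-w_{\min})}\Big\},
\]
with $f_i=1/2$ if they are equal. The lighter channel has \emph{share} $f_i$ and the heavier one has share $1-f_i$. Write $\phi_i^c$ for the share of channel $c$. The unit goes to channel 1 if $\lfloor\sum_{j\le i}\phi_j^1\rfloor>\lfloor\sum_{j<i}\phi_j^1\rfloor$, and to channel 2 otherwise.
\item A late unit goes to a channel with the smaller backlog. It is discarded if both channels are full.
\end{itemize}

Each real channel receives a subsequence of the units offered to the imaginary one, so its backlog is never larger. Every early unit can therefore be booked. It follows that the rule books exactly the first $N$ units, for some $N$ with $M_1\le N\le M_2$.

\subsubsection{Optimality of \texttt{SPLIT}}
\begin{theorem}\label{thm:two}
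For two channels and a common deadline, \texttt{SPLIT} is $(9/10,\,6)$-efficient. Hence the optimal asymptotic ratio of this class is $\frac9{10}(1-e^{-10/9})$.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:red} and Lemma~\ref{lem:upper}, it suffices to prove efficiency.

\emph{Step 1: accounting by units.} Give each of the first $M_2$ units a \emph{cost}, equal to $p_{\max}$ if the unit is early and $p_{\min}$ if it is late. An energy-feasible set has at most $M_2$ RBs, and at most $M_1$ on either channel. So $P$ is at most the total cost.

Over any run of consecutive early units, the number sent to channel $c$ differs from $\sum\phi_i^c$ by less than $1$. For any nonincreasing sequence $z_i\in[0,1]$, summation by parts over such a run gives
\begin{equation}\label{eq:abel}
\Big|\sum_iz_i\big(\mathbf 1[i\text{ goes to }c]-\phi_i^c\big)\Big|\le1 .
\end{equation}
The choice of $f_i$ ensures that $\phi_i^1w_1+\phi_i^2w_2\ge\frac9{10}p_{\max}$ for every early unit. A booked late unit has weight at least $p_{\min}$. Applying \eqref{eq:abel} to both channels, we get, for every $N'\le N$,
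\begin{equation}\label{eq:prefix}
\text{weight booked by units }1,\dots,N'\ \ge\ \tfrac9{10}(\text{their cost})-2 .
\end{equation}
This proves efficiency if $Z=M_2-N$ is zero. From now on assume $Z>0$, so that both channels end up full.

\emph{Step 2: bounding $Z$.} Let $s_c$ be the last slot in which channel $c$ is never booked, or $0$ if there is none. As \eqref{eq:abel} holds for both channels, we may name them so that $s_1\le s_2$. Put $n=T-s_1$. No unit that arrives by slot $s_2$ is discarded. Exactly $T-s_c$ of the units that arrive after slot $s_c$ are booked on channel $c$.

Let $x_c$ be the number of units that arrive in slots $s_1+1,\dots,s_2$ and go to channel $c$. Define
\[
I=s_2-s_1-x_2,\qquad D=x_1-x_2 .
\]
The units that arrive after $s_1$ book $n$ RBs on channel 1 and $n-I$ RBs on channel 2. Hence
\[
N=E(s_1)+2n-I=E(s_2)+(n-x_1)+(T-s_2).
\]
Comparing with \eqref{eq:cut} at $t=s_1$ and at $t=s_2$ gives
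\begin{equation}\label{eq:Z}
Z\le I,\qquad Z\le x_1-(s_2-s_1)=D-I .
\end{equation}
In particular $0<I<D$, $s_2>s_1$ and $x_1>s_2-s_1$. So after the arrivals of slot $s_2$, channel 1 has backlog at least $2$, while channel 2 has backlog $0$.

Once a late unit goes to channel 1, the backlog of channel 1 exceeds that of channel 2 by at most $1$. This remains true afterwards, since all subsequent units are late. Therefore no late unit goes to channel 1 by slot $s_2$.

Let $J$ be the set of early units that arrive in slots $s_1+1,\dots,s_2$ and have $\phi_i^1>1/2$. Apply \eqref{eq:abel} with $z_i=1$ to all early units of these slots. Together with \eqref{eq:cut}, this gives
\begin{equation}\label{eq:D}
D\le2+\sum_{i\in J}(1-2f_i),\qquad |J|\le n .
\end{equation}

\emph{Step 3: the units after $s_1$.} Of the first $M_2$ units, $2n-I+Z$ arrive after $s_1$, and at most $n$ of these are early. Their cost is therefore at most
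\[
(p_1+p_2)n-p_{\min}(I-Z).
\]
For $i\in J$, let $\sigma_i=(1-f_i)(w_1-p_1)+f_i(w_2-p_2)$, with the weights taken when unit $i$ is processed. Every booking has weight at least its price. Apply \eqref{eq:abel} with $z_i=w_c-p_c$ to the early units of slots $s_1+1,\dots,s_2$, and drop the nonnegative terms outside $J$. The units after $s_1$ thus book weight at least
\[
(p_1+p_2)n-p_2I+\sum_{i\in J}\sigma_i-2 .
\]
Adding \eqref{eq:prefix} for the units that arrive by $s_1$, we obtain
\begin{equation}\label{eq:W}
W-\tfrac9{10}P\ge\frac{(p_1+p_2)n}{10}+\sum_{i\in J}\sigma_i-\Big[p_2I-\tfrac9{10}p_{\min}(I-Z)\Big]-4 .
\end{equation}
By \eqref{eq:Z}, $I-Z\ge(2I-D)^+$. The function $p_2I-\frac9{10}p_{\min}(2I-D)^+$ of $I\in[0,D]$ attains its maximum at $0$, $D/2$ or $D$. So the bracket in \eqref{eq:W} is at most $\beta D$, where
\[
\beta=\max\big\{p_2/2,\ p_2-\tfrac9{10}p_{\min}\big\}\in[0,1].
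\]
With \eqref{eq:D}, this gives
\[
W-\tfrac9{10}P\ge\sum_{i\in J}\Big[\frac{p_1+p_2}{10}+\sigma_i-(1-2f_i)\beta\Big]-6 .
\]

\emph{Step 4: each summand is nonnegative.} Fix $i\in J$. Then $w_1>w_2$, and $f=f_i=1/(10(1-q))<1/2$ with $q=w_2/w_1$.

Suppose that $\beta=p_2/2$. The summand is then an affine expression in $(p_1,p_2)$, with the negative coefficients $f-\frac9{10}$ and $-\frac25$. It is at least the value of that expression at $(w_1,w_2)$, which is
\[
w_1\Big[\frac{1+q}{10}-\frac q2+\frac{q}{10(1-q)}\Big]=\frac{w_1(1-2q)^2}{10(1-q)}\ge0 .
\]
Suppose instead that $\beta=p_2-\frac9{10}p_{\min}$. Since $p_1,p_2\le w_1$, we have $p_2-p_{\min}\le w_1-p_1$. Hence
\[
(1-2f)\beta\le(1-f)(w_1-p_1)+\frac{p_{\min}}{10}\le\sigma_i+\frac{p_1+p_2}{10}.
\]
In both cases the summand is nonnegative, so $W\ge\frac9{10}P-6$.
\end{IEEEproof}

\begin{remark}
The square in Step 4 vanishes at $q=1/2$, where one channel is half as good as the other. This is the case used in Lemma~\ref{lem:upper}.
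\end{remark}

\section{Conclusion}\label{sec:concl}
We measured the value of the energy forecast in \textit{RAED} when the requests are known and the number of EBSs is arbitrary. Up to an additive loss, the best fraction of the optimum that can be kept without a forecast is exactly $1-1/e$ for flat channels. It is exactly $\frac9{10}(1-e^{-10/9})$ for two channels and a common deadline, and it exceeds one half for arbitrary channels and deadlines. All three guarantees come from one algorithm, in which only the booking rule changes.

For arbitrary channels and deadlines, the exact ratio remains open between $0.502$ and $0.604$. By Theorem~\ref{thm:red}, any booking rule with efficiency above $1-1/e$ and $\kappa=o(T)$ would raise the lower bound. We also do not know whether the factor $C$ in the additive loss is necessary.

\end{document}
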